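# Action Robustness as a Margin: Generalization in Reinforcement Learning under Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy is action robust if it keeps its reward when an adversary controls a fraction $\alpha$ of each action. Tessler, Efroni and Mannor suggested that this requirement acts as a regularizer. We determine when it yields generalization, in the worst case over all dynamics, for every policy class with countably many observations and a compact convex action set in $\mathbb R^k$.

We count the sampled environments needed to learn a policy whose unperturbed value matches, to a fixed accuracy, the best $\alpha$-robust value in the class. At $\alpha=0$ this number can be infinite even for constant policies. For every sufficiently small $\alpha>0$ it follows one of four laws in the horizon $H$: bounded, $\Theta(\log H)$, $H^{1+o(1)}$, or infinite. The first two occur exactly when the sequential fat-shattering dimension of the class is finite at every scale. When the actions form a cube, we identify the critical $\alpha$ that separates $O(\log H)$ from $\Omega(H)$.

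Robust training alone does not guarantee these rates. For small $\alpha$ it can overfit on every convex class that is not totally bounded. When the sequential dimensions are finite, a distillation step repairs this. The four laws also hold for the probabilistic robustness criterion, with stochastic policies over finitely many actions.

## 1 Introduction

In Reinforcement Learning (RL), a controller is often trained on finitely many simulated environments, such as terrains, masses or random seeds, and is then deployed on new ones. How many training environments does it need? With two actions and a policy class of finite VC dimension, a number linear in the horizon suffices (Kearns et al., 1999). With continuous actions, even constant policies can overfit any finite sample (Ng & Jordan, 2000). The dynamics may amplify an arbitrarily small difference between two actions, so policies that look alike can behave in unrelated ways. Uniform guarantees for continuous control have therefore relied on smoothness or low complexity of the dynamics.

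Supervised learning handles a similar discontinuity by asking for a margin. Tessler et al. (2019) introduced a natural candidate for a margin in RL. In their *Noisy Action Robust* (NR) criterion, the agent's action $a$ is replaced by $(1-\alpha)a+\alpha\bar a$, where $\bar a$ is adversarial. In their *Probabilistic Action Robust* (PR) criterion, $\bar a$ is played with probability $\alpha$. They observed that robust training often improved performance even without perturbations, and interpreted this as implicit regularization. They expected a link between robustness and generalization in RL, and left its form open.

We establish such a link with no assumption on the dynamics beyond measurability. Section 3 treats the NR criterion and contains the main results:

1. For small $\alpha>0$, every policy class obeys one of four laws. The same law governs the number of training environments and the logarithm of the number of episodes needed without a simulator (Theorem 1).
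2. For a cube of actions, each class has an explicit critical level $\alpha^*$. Above it, $O(\log H)$ environments or polynomially many episodes suffice. Below it, $\Omega(H)$ environments or $\Omega(2^H)$ episodes are necessary (Theorem 2).
3. The robust training value of a policy is a valid certificate for its *distillation* into a mistake-bounded online learner (Theorem 4). For convex classes that avoid the boundary of the action set, it certifies the policy *itself* at every $\alpha>0$ exactly when the class is totally bounded (Theorem 6).

Section 4 treats the PR criterion. Section 6 applies the results to kernel policies of unit norm. For $\alpha\le1/4$, accuracy $\varepsilon\le1/16$ and large $H$, they need $\Theta(\log H/(\alpha^2\varepsilon^2))$ environments in infinite dimension. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Scenarios and Environments

Let $\mathcal S$ be a countable set of observations, and let $\mathcal A\subseteq[-1,1]^k$ be a compact convex set of actions. Countability only removes measurability questions, and no bound depends on $|\mathcal S|$. We write $\|\cdot\|$ for the maximum norm. A *policy* is a map $\pi:\mathcal S\to\mathcal A$, and $\Pi$ is a nonempty class of policies. A *controller* is any randomized, history-dependent rule for choosing actions.

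A *scenario* of horizon $H$ is a deterministic system that runs for at most $H$ steps. Given the actions $u_1,\dots,u_{t-1}$, it either shows an observation $s_t$ or stops and pays a return in $[0,1]$. An *environment* $D$ is a probability distribution over scenarios. Observations and returns are assumed jointly measurable in the scenario and the actions. The expected return of a controller $\sigma$ is $J_D(\sigma)$.

An episodic MDP or POMDP with normalized return takes this form once its randomness is drawn in advance (Ng & Jordan, 2000). Random physical parameters are part of that draw. A sampled training environment is thus a scenario.

### 2.2 Dimensions of a Policy Class

View $\Pi$ as a class of real functions on $\mathcal S\times[k]$, with $\pi(s,j)=\pi(s)_j$. Consider a complete binary tree whose internal nodes carry a point $x\in\mathcal S\times[k]$ and a threshold $c$. The tree is *$\gamma$-shattered* if, for every root-to-leaf path, some $\pi\in\Pi$ has $\pi(x)\ge c+\gamma$ at each right turn and $\pi(x)\le c-\gamma$ at each left turn.

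The *sequential fat-shattering dimension* $\mathrm{sfat}_\gamma(\Pi)$ is the supremum of the depths of such trees (Rakhlin et al., 2015). The *fat-shattering dimension* $\mathrm{fat}_\gamma(\Pi)$ is defined in the same way, with $(x,c)$ depending only on the level.

The class is *totally bounded* if it has finite covers at every radius in the metric $\sup_s\|\pi(s)-\pi'(s)\|$. The policies at the leaves of a shattered tree are pairwise at least $2\gamma$ apart, so total boundedness makes every $\mathrm{sfat}_\gamma$ finite. Also, $\mathrm{fat}_\gamma\le\mathrm{sfat}_\gamma$.

## 3 Noisy Action Robust Generalization

We first define the learning problem and classify its complexity. We then give two learning schemes and compare them with robust training alone.

**Definition 1.** For $\alpha\in[0,1)$, the *tube* of an action $a$ is $T_\alpha(a)=(1-\alpha)a+\alpha\mathcal A$. The *robust value* of a policy is
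$$J^\alpha_D(\pi)=\inf\{J_D(\sigma):\ \sigma\text{ always plays }u_t\in T_\alpha(\pi(s_t))\}.$$
Given scenarios $e_1,\dots,e_n$, we write $\hat J$ and $\hat J^\alpha$ for the values under their uniform mixture.

This is the episodic form of the NR criterion, and $\hat J^\alpha$ is the objective of robust training.

**Definition 2.** A learner *succeeds* if, for every environment $D$ of horizon $H$, with probability at least $2/3$ it returns a controller $\hat\sigma$ with
$$J_D(\hat\sigma)\ge\sup_{\pi\in\Pi}J_D^\alpha(\pi)-\varepsilon .$$
Let $n_\alpha(H,\varepsilon)$ be the least number of independent scenarios, given in full, with which some learner succeeds. Let $N_\alpha(H,\varepsilon)$ be the least number of episodes. In an episode, the learner acts in a fresh scenario and sees only its own trajectory and return.

As in a margin bound, the comparator is judged with a margin and the learner without one. At $\alpha=0$, both quantities are infinite for constant policies on $[-1,1]$ (Appendix C.1).

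**Theorem 1.** *Every class $\Pi$ has exactly one of the four types below. There is $\alpha_0>0$, depending on $\Pi$, such that the following rates hold as $H\to\infty$ for each fixed $\alpha\in(0,\alpha_0)$ and $\varepsilon\in(0,1/16]$.*

| Type | Condition on $\Pi$ | $n_\alpha(H,\varepsilon)$ | $N_\alpha(H,\varepsilon)$ |
|---|---|---|---|
| I | totally bounded | $O(1)$ | $O(1)$ |
| II | not totally bounded, every $\mathrm{sfat}_\gamma$ finite | $\Theta(\log H)$ | $H^{\Theta(1)}$ |
| III | some $\mathrm{sfat}_\gamma$ infinite, every $\mathrm{fat}_\gamma$ finite | $H^{1+o(1)}$ | $\exp(H^{1+o(1)})$ |
| IV | some $\mathrm{fat}_\gamma$ infinite | $\infty$ | $\infty$ |

*The upper bounds hold for every $\alpha\in(0,1)$.*

All four types occur. Examples, in order, are constant policies, the kernel policies of Section 6, the policies $\mathrm{sign}(s-\theta)$ on the rationals, and all maps from an infinite $\mathcal S$ to $[-1,1]$. At small $\alpha$, no class needs a number of scenarios of order $\log\log H$, $\sqrt H$ or $H^2$.

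### 3.1 The Critical Level of Robustness

Put $\rho=\alpha/(1-\alpha)$. There are a constant $r\in(0,1]$, depending only on $\mathcal A$, and maps $\Phi_\alpha:[-1,1]^k\to\mathcal A$ such that
$$a\in\mathcal A,\quad\|y-a\|\le r\rho\quad\Longrightarrow\quad\Phi_\alpha(y)\in T_\alpha(a).\tag{1}$$
For the cube one can take $r=1$ and $\Phi_\alpha(y)=(1-\alpha)y$ (Appendix A).

**Theorem 2.** *Let $\alpha\in(0,1)$ and $\varepsilon\in(0,1/16]$.*

*(a) Suppose $0<\gamma<r\rho$ and $\mathrm{sfat}_\gamma(\Pi)\le M$ for an integer $M\ge1$. Put $Q=k\lceil 2/(r\rho-\gamma)\rceil$. Then, with absolute constants,*
$$n_\alpha(H,\varepsilon)=O\Big(\frac{M}{\varepsilon^2}\log\frac{2MHQ}{\varepsilon}\Big),\qquad N_\alpha(H,\varepsilon)\le\Big(\frac{2MHQ}{\varepsilon}\Big)^{O(M)}.\tag{2}$$

*(b) Suppose $\gamma>\rho$ and $d=\min\{H,\mathrm{sfat}_\gamma(\Pi)\}\ge3$. Then*
$$n_\alpha(H,\varepsilon)\ge \frac d{300\varepsilon^2},\qquad N_\alpha(H,\varepsilon)\ge\frac{2^d}{128\varepsilon^2}.$$

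*(c) Let $\mathcal A=[-1,1]^k$, and define*
$$\gamma^*=\inf\{\gamma>0:\mathrm{sfat}_\gamma(\Pi)<\infty\},\qquad\alpha^*=\frac{\gamma^*}{1+\gamma^*}.$$
*Fix $\alpha$ and $\varepsilon$. If $\alpha>\alpha^*$, then $n_\alpha=O(\log H)$ and $N_\alpha=H^{O(1)}$. If $\alpha<\alpha^*$, then $n_\alpha=\Omega(H)$ and $N_\alpha=\Omega(2^H)$.*

The level $\alpha^*$ depends only on the policy class, so it can be determined before seeing the environment.

**Remark 1.** The lower bounds in Theorems 1 and 2(c) hold already for finite, fully observed episodic MDPs whose states belong to $\mathcal S$. The upper bounds hold in all environments and are attained by stationary deterministic policies.

### 3.2 Learning Schemes

The upper bounds in Theorem 2 rest on one observation. To inherit the robust value of $\pi$, a controller only has to stay in its tube. An online learner can do so after a bounded number of corrections. Each correction can be described by saying *when* it occurred, because replaying the scenario recovers the observation. The horizon then enters only through the $\log H$ bits that name a time step.

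**Definition 3.** A *$(\tau,M,Q)$-tracker* for $\Pi$ assigns a function $g_L:\mathcal S\to[-1,1]^k$ to every finite list $L$ of elements of $\mathcal S\times[Q]$. Call $s$ a *mistake* of $L$ for $\pi$ if $\|g_L(s)-\pi(s)\|>\tau$. For every such mistake, the tracker specifies a symbol $c(\pi,L,s)\in[Q]$. Appending $(s,c(\pi,L,s))$ to $L$ is a *correction*. For each $\pi\in\Pi$, every sequence of corrections starting from the empty list must have length at most $M$.

The following constructions are standard (Littlestone, 1988; Rakhlin et al., 2015). Appendix B.1 proves them at the exact scale we need.

**Proposition 3.** *(a) If $\gamma<\tau$ and $\mathrm{sfat}_\gamma(\Pi)\le M$, there is a $(\tau,M,k\lceil2/(\tau-\gamma)\rceil)$-tracker.*

*(b) Fix a feature map $\phi$ into the unit ball of a Hilbert space. For the policies $\pi(s)_j=\langle w_j,\phi(s)\rangle$ with $\|w_j\|_2\le1$, the perceptron is a $(\tau,\lceil k/\tau^2\rceil,2k)$-tracker.*

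Fix a tracker with $\tau=r\rho$ and $M\ge1$, and write $f_L=\Phi_\alpha\circ g_L$. Algorithm 1 takes a teacher, such as the output of robust training. Algorithm 2 has no teacher and tries all possible corrections.

> **Algorithm 1: Distillation**
>
> **Input:** scenarios $e_1,\dots,e_n$ and a teacher $\pi\in\Pi$.
>
> 1. Start with the empty list $L$.
> 2. Run $f_L$ on all $n$ scenarios.
> 3. If some observation is a mistake of $L$ for $\pi$, append its correction and go to step 2.
> 4. Return $f_L$.

> **Algorithm 2: Search over Corrections**
>
> **Input:** batch sizes $m$ and $m'$.
>
> 1. Let $\mathcal L_0$ contain only the empty list.
> 2. For $j=0,\dots,M-1$, run each $f_L$ with $L\in\mathcal L_j$ on $m$ new scenarios. Put $L+(s,c)$ in $\mathcal L_{j+1}$ for every observation $s$ that it meets and every $c\in[Q]$.
> 3. Run every $f_L$ with $L\in\bigcup_j\mathcal L_j$ on $m'$ new scenarios.
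> 4. Return the one with the highest average return.

**Theorem 4.** *Let $\alpha\in(0,1)$, suppose $\Pi$ has an $(r\rho,M,Q)$-tracker, and let $D$ be any environment of horizon $H$. With probability at least $1-\delta$ over $n$ independent scenarios, the following holds for all teachers $\pi\in\Pi$ simultaneously. Algorithm 1 makes $K\le M$ corrections, and its output $f$ satisfies*
$$J_D(f)\ \ge\ \hat J^\alpha(\pi)-\frac Kn-\sqrt{\frac{K\log(2nHQ)+\log(2/\delta)}{2n}}.\tag{3}$$

The teacher may depend on the training scenarios in any way. Distillation uses no new data and takes $(K+1)n$ rollouts.

**Remark 2.** Some robustness can be retained at test time. Fix any measurable attack that maps a list $L$ and a scenario to a trajectory in the $\beta$-tube of $f_L$. Run Algorithm 1 on attacked trajectories. Then (3) holds for the expected attacked return of $f$, with $\hat J^\alpha(\pi)$ replaced by $\frac1n\sum_iJ_{e_i}^{\alpha+\beta-\alpha\beta}(\pi)$ (Appendix B.2).

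**Proposition 5.** *If $\Pi$ has an $(r\rho,M,Q)$-tracker with $M\ge1$, then Algorithm 2, with suitable batch sizes, attains both bounds in (2).*

### 3.3 Robust Training without Distillation

Can the teacher itself be deployed? Say that $\Pi$ has *clearance* $b>0$ if every point of the affine hull of $\mathcal A$ within distance $b$ of some $\pi(s)$ belongs to $\mathcal A$.

**Theorem 6.** *(a) Suppose $\Pi$ has clearance $b$ and is a union of $\mathcal N$ sets of diameter at most $\alpha b$. In every environment, with probability at least $1-\delta$, all $\pi\in\Pi$ satisfy*
$$J_D(\pi)\ge\hat J^\alpha(\pi)-\sqrt{\log(\mathcal N/\delta)/(2n)}.$$

*(b) Suppose $\Pi$ is convex and not totally bounded. Then there is an MDP of horizon $3$ with the following property for all sufficiently small $\alpha>0$. For every $n$, almost surely some $\pi\in\Pi$ has $\hat J^\alpha(\pi)=1$ and $J_D(\pi)=1/100$.*

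For a convex class of Type II, Theorems 4 and 6(b) apply together. A policy can succeed against every adversary on every training scenario and still fail on 99% of new ones. For large $n$, with high probability, the distillation of that same policy succeeds on almost all new scenarios.

## 4 Probabilistic Action Robust Generalization

Suppose there are $k$ discrete actions, and let $\mathcal A$ be the simplex of distributions over them. Call an environment *sampled* if it uses $u_t$ only to draw a discrete action from $u_t$. Controllers may observe this action. The set $T_\alpha(\pi(s))$ now consists exactly of the mixtures $(1-\alpha)\pi(s)+\alpha\bar\pi(s)$, so $J^\alpha_D$ is the PR value.

**Theorem 7.** *Let $\Pi$ be a class of stochastic policies over finitely many actions, and restrict Definition 2 to sampled environments. The table of Theorem 1 holds for each fixed, sufficiently small $\alpha>0$ and each $\varepsilon\in(0,1/32]$. For Type III, the lower bound on $n_\alpha$ and on $\log N_\alpha$ is $\Omega(H/\log H)$.*

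The two criteria differ for deterministic policies with continuous actions. Under the PR criterion, the intended action is still executed exactly with probability $1-\alpha$, and the environment can read it to any precision.

**Proposition 8.** *Fix $\alpha\in[0,1)$ and consider deterministic constant policies on $[-1,1]$ with $H=1$. No finite number of scenarios suffices to match their best PR value within $(1-\alpha)/2$ in all environments.*

## 5 Related Work

**Policy Search:** The scenario model and the failure of uniform convergence for constant policies are due to Ng & Jordan (2000). Their positive result for continuous actions assumes Lipschitz closed-loop dynamics of finite pseudo-dimension, and is polynomial in the horizon. Bartlett & Tewari (2006) and Wang et al. (2019) also restrict the dynamics. PAC-Bayes bounds (Majumdar et al., 2021) allow general dynamics and certify a distribution over policies through its divergence from a prior.

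For finite actions, Kearns et al. (1999) give VC bounds, and Goel et al. (2017) obtain a logarithmic horizon dependence for optimal stopping. Mou et al. (2020) derive lower bounds from the Littlestone dimension. Jia et al. (2023) characterize the number of generative-model queries by the spanning capacity, and give sufficient conditions for learning from episodes.

**Autoregressive Learning:** The closest rates we know are those of Joshi et al. (2025), for iterating a next-token generator over a finite alphabet. Their upper bounds are constant for finite classes, logarithmic in the length for Littlestone classes, and linear for VC classes. Their lower bounds concern particular classes, and they show that the pseudo-dimension analogue fails for a real alphabet. Theorem 1 shows that action robustness restores this hierarchy for real-valued actions and arbitrary dynamics, with lower bounds for every class.

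**Robust Supervised Learning:** Margin bounds through scale-sensitive dimensions go back to Alon et al. (1997) and Bartlett (1998). Aiyer et al. (2026) study the optimal scale for supervised learnability. Xu & Mannor (2012) derive generalization from robustness by a partition argument, and Theorem 6(a) is in that spirit. Montasser et al. (2019) show that robustness to input perturbations can require improper learning.

**Online Learning and Compression:** Our upper bounds use known tools. Mistake bounds yield compression schemes (Floyd & Warmuth, 1995), and Paccagnan et al. (2023) build generalization certificates by iterative selection of examples. Correcting a student on its own trajectories is the idea of DAgger (Ross et al., 2011). Enumerating the mistakes of an online learner comes from Ben-David et al. (2009). To our knowledge, the classification, the critical level, and the separation between Theorems 4 and 6 are new.

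## 6 Applications

### 6.1 Kernel and Network Policies

**Corollary 9.** *Let $\mathcal A=[-1,1]$ and $\Pi=\{s\mapsto\langle w,\phi(s)\rangle:\|w\|_2\le1\}$. Suppose the features lie in the unit ball of a Hilbert space and include an infinite orthonormal sequence. For $0<\alpha\le1/4$, $0<\varepsilon\le1/16$ and $H\ge\max\{\alpha^{-4},1/\varepsilon\}$, with absolute constants,*
$$n_\alpha(H,\varepsilon)=\Theta\Big(\frac{\log H}{\alpha^2\varepsilon^2}\Big),\qquad N_\alpha(H,\varepsilon)=H^{\Theta(1/\alpha^2)}.$$

The factor $1/\alpha^2$ is the familiar one for linear classification with margin $\alpha$. Arbitrary dynamics over $H$ steps multiply the number of samples by $\Theta(\log H)$.

Next, consider $\tanh$ networks of fixed depth with $p\ge2$ bounded inputs and one output. Suppose the incoming weights of every unit have bounded $\ell_1$ norm. Rakhlin et al. (2015) bound their sequential Rademacher complexity on trees of depth $T$ by $\sqrt{(\log p)/T}$ times a polylogarithm of $T$, for any width. A $\gamma$-shattered tree makes this complexity at least $\gamma$, so $\mathrm{sfat}_\gamma=\tilde O(\gamma^{-2}\log p)$. By Theorem 2(a), $\tilde O(\log p\,\log H/(\alpha^2\varepsilon^2))$ scenarios suffice, independently of the width.

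### 6.2 Scope of the Guarantees

The benchmark is the best robust value, which can be much smaller than the best unperturbed value. The results are worst-case statements, and do not predict that robust training will improve a given simulated task. Algorithm 1 needs a trained teacher, and we do not address the cost of finding one. Algorithm 2 is polynomial in $H$, but its degree grows with $M$, which Corollary 9 shows is unavoidable in general.

## 7 Summary

We classified policy classes by the worst-case cost of matching their action robust value. At small $\alpha$ there are four laws, and finite sequential fat-shattering dimensions characterize learning from $O(\log H)$ scenarios or polynomially many episodes. For such classes, robust training followed by distillation obeys a margin bound under arbitrary dynamics. Without distillation, that bound can fail.

Two questions remain open here: the exact critical level for action sets other than cubes, and the $H^{o(1)}$ factor in Type III.

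## A Tubes

Every $u\in T_\alpha(a)$ satisfies
$$\|u-(1-\alpha)a\|\le\alpha,\qquad\|u-a\|\le2\alpha.\tag{4}$$

**Proof of (1).** For the cube, $(1-\alpha)y=(1-\alpha)a+\alpha(y-a)/\rho$, and $\|(y-a)/\rho\|\le1$.

For general $\mathcal A$, take a point $o$ in its relative interior. Choose $r\in(0,1]$ so that $\mathcal A$ contains all points of its affine hull within distance $2r$ of $o$. Let $y'$ be a point of $\mathcal A$ nearest to $y$, and put $\Phi_\alpha(y)=(1-\alpha)y'+\alpha o$. If $\|y-a\|\le r\rho$, then $\|y'-a\|\le2r\rho$. Hence
$$\Phi_\alpha(y)=(1-\alpha)a+\alpha\big(o+(y'-a)/\rho\big)\in T_\alpha(a).\qquad\square$$

**Lemma 10.** *If a controller $\sigma$ leaves the tube of $\pi$ with probability at most $\theta$ in $D$, then $J_D(\sigma)\ge J^\alpha_D(\pi)-\theta$.*

*Proof.* Let $\sigma'$ follow $\sigma$ until $\sigma$ first proposes an action outside the tube, and follow $\pi$ from that step on. Since $a\in T_\alpha(a)$, we have $J_D(\sigma')\ge J^\alpha_D(\pi)$. With shared randomness, the two returns differ with probability at most $\theta$. $\square$

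## B Upper Bounds

Throughout this appendix $\tau=r\rho$, except in B.1, where $\tau$ is arbitrary.

### B.1 Proof of Proposition 3

**(a)** Partition $[-1,1]$ into $\lceil2/(\tau-\gamma)\rceil$ intervals of length at most $\tau-\gamma$. A symbol is a coordinate $j$ together with an interval $I$. A list entry $(s,j,I)$ stands for the constraint $\pi(s,j)\in I$. Let $V_L\subseteq\Pi$ consist of the policies that satisfy all constraints in $L$. Put $d_L=\mathrm{sfat}_\gamma(V_L)$, with $d_L=-1$ if $V_L$ is empty.

Suppose $V_L\ne\emptyset$, and fix $x=(s,j)$. Call $I$ *heavy* if $d_{L+(s,j,I)}=d_L$. Two heavy intervals cannot be separated by a gap of $2\gamma$ or more. Otherwise, joining their shattered trees under a root labeled by $x$ and the midpoint of the gap would give a tree of depth $d_L+1$ shattered by $V_L$.

The convex hull of the heavy intervals therefore has length at most $2\gamma+2(\tau-\gamma)=2\tau$. Let $g_L(x)$ be its midpoint. If there is no heavy interval, or $V_L$ is empty, put $g_L(x)=0$.

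Suppose $\pi\in V_L$ and $|g_L(x)-\pi(x)|>\tau$. Then the interval containing $\pi(x)$ is not heavy. Appending it keeps $\pi$ in $V_L$ and lowers $d_L$. Since $d_L$ starts at most $M$ and stays nonnegative, there are at most $M$ corrections.

**(b)** Keep vectors $v_1,\dots,v_k$, initially zero. Let $g_L(s,j)$ be $\langle v_j,\phi(s)\rangle$ clipped to $[-1,1]$. At a mistake, some $j$ has $|\langle w_j-v_j,\phi(s)\rangle|>\tau$. The symbol records $j$ and the sign of this inner product. The update adds $\tau\phi(s)$ to $v_j$ with that sign, which lowers $\|w_j-v_j\|_2^2$ by at least $2\tau^2-\tau^2=\tau^2$. Initially, the sum of these squared distances is at most $k$. $\square$

### B.2 Proof of Theorem 4

A *code* of length $K$ is a sequence of $K$ triples $(i,t,c)\in[n]\times[H]\times[Q]$. To decode it, start from the empty list. For each triple in turn, run the current $f_L$ on $e_i$ and append $(s_t,c)$. Skip the triple if the run stops before step $t$. The decoded policy is the final $f_L$.

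For every teacher, the output of Algorithm 1 is the decoded policy of the code that records its $K$ corrections.

Fix a code of length $K$, and let $I$ be the set of scenario indices in it. Its policy $f$ depends only on $(e_i)_{i\in I}$. Given these scenarios, the returns of $f$ on the others are independent, lie in $[0,1]$, and have mean $J_D(f)$. By Hoeffding's inequality, with probability at least $1-e^{-\lambda}$ their sum is at most $nJ_D(f)+\sqrt{n\lambda/2}$. The scenarios in $I$ contribute at most $K$. Thus
$$\hat J(f)\le J_D(f)+K/n+\sqrt{\lambda/(2n)}.$$

Take $\lambda=K\log(2nHQ)+\log(2/\delta)$. There are $(nHQ)^K$ codes of length $K$, so the total failure probability is at most $\sum_{K\ge0}2^{-K}\delta/2=\delta$.

When Algorithm 1 stops, (1) shows that $f$ stays in the tube of $\pi$ on all training scenarios. Lemma 10, applied to their uniform mixture, gives $\hat J(f)\ge\hat J^\alpha(\pi)$. This proves (3).

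For Remark 2, decode and evaluate using attacked trajectories. The concentration argument is unchanged. If $u\in T_\alpha(a)$, convexity gives $T_\beta(u)\subseteq T_{\alpha+\beta-\alpha\beta}(a)$. At termination, the attacked return on $e_i$ is therefore at least $J_{e_i}^{\alpha+\beta-\alpha\beta}(\pi)$. $\square$

### B.3 Proofs of Proposition 5 and Theorem 2(a)

Fix $\pi\in\Pi$ whose robust value is within $\varepsilon/4$ of the supremum. Call a policy *good* if it leaves the tube of $\pi$ with probability at most $\varepsilon/2$.

**Selection.** Suppose we have at most $F$ candidates, one of which is good. Evaluate each on
$$m'=\lceil32\varepsilon^{-2}\log(12F)\rceil$$
new scenarios. By Hoeffding's inequality, with probability at least $5/6$ all estimates are accurate to $\varepsilon/8$. By Lemma 10, the selected candidate then has value at least $J^\alpha_D(\pi)-3\varepsilon/4$, as required. This step uses $m'$ shared scenarios, or $Fm'$ episodes. It remains to produce a good candidate with probability at least $5/6$.

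**Candidates.** Take $m=\lceil(2/\varepsilon)\log(6M)\rceil$. Algorithm 2 produces at most $F=(mHQ+1)^M$ lists.

Let $L_0$ be the empty list. Suppose $L_j\in\mathcal L_j$, with $j<M$, was obtained by $j$ corrections for $\pi$, and $f_{L_j}$ is not good. By (1), each run of $f_{L_j}$ meets a mistake with probability greater than $\varepsilon/2$. The batch at level $j$ is independent of $L_j$. It therefore contains a mistake except with probability $e^{-\varepsilon m/2}\le1/(6M)$. Correcting the first one gives a list $L_{j+1}\in\mathcal L_{j+1}$.

A list obtained by $M$ corrections has no mistakes, so its policy is good. Hence some candidate is good with probability at least $5/6$.

With scenario access, all lists at one level share a batch, and the total is $Mm+m'$. With episodes, each list has its own batch, and the total is at most $F(m+m')$. These are the bounds in (2). Proposition 3(a) now gives Theorem 2(a). $\square$

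### B.4 Types I and II

For Type I, take a finite $\tau$-net $\{\pi_i\}$ of $\Pi$. By (1), one of the policies $\Phi_\alpha\circ\pi_i$ never leaves the tube of $\pi$. The selection step then gives bounds independent of $H$.

For Type II, apply Theorem 2(a) with $\gamma=\tau/2$. $\square$

### B.5 Type III

We use the following consequence of Rudelson & Vershynin (2006, Theorem 4.4).

> Suppose a uniformly bounded class has finite fat-shattering dimension at every scale. For all $\gamma,\eta>0$ there is a constant $C$ such that, on any set of $y\ge2$ points, every subfamily with pairwise sup-distances greater than $\gamma$ has at most $\exp(C\log^{1+\eta}y)$ members.

Maximal such subfamilies are $\gamma$-nets contained in the class. For $Y\subseteq\mathcal S$, write $\|\pi'-\pi\|_Y=\max_{s\in Y}\|\pi'(s)-\pi(s)\|$.

**Lemma 11.** *Fix $\pi\in\Pi$. Let $Y$ be a random subset of $\mathcal S$ of size at most $B$, and let $Y_1,\dots,Y_m$ be independent copies, with $m\ge8/\theta$. Suppose $\Pi$ has a $\tau/16$-net of size at most $\mathcal N$ on every set of at most $2mB$ observations. Then, except with probability $2\mathcal N2^{-\theta m/2}$, every $\pi'\in\Pi$ with $\max_i\|\pi'-\pi\|_{Y_i}\le\tau/4$ satisfies*
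$$\Pr(\|\pi'-\pi\|_Y>\tau/2)\le\theta.$$

*Proof.* Draw a second sample $Y'_1,\dots,Y'_m$. If a violating $\pi'$ exists, Chernoff's bound shows that, with probability at least $1/2$, its distance from $\pi$ exceeds $\tau/2$ on at least $\theta m/2$ of the $Y'_i$.

Fix a $\tau/16$-net determined by the union of both samples. On the event just described, some member of the net is within $5\tau/16$ of $\pi$ on every $Y_i$, and farther than $7\tau/16$ on at least $\theta m/2$ of the $Y'_i$. Now swap each pair $(Y_i,Y'_i)$ independently with probability $1/2$. This preserves the joint law and the net. A fixed member of the net has the stated property with probability at most $2^{-\theta m/2}$. A union bound finishes the proof. $\square$

Let $G\subseteq[-1,1]^k$ be a grid of size $g\ge2$ with rounding error at most $\tau/2$. For $\pi'\in\Pi$, define the candidate $s\mapsto\Phi_\alpha(\mathrm{round}(\pi'(s)))$. By (1), it lies in the tube of $\pi$ wherever $\|\pi'(s)-\pi(s)\|\le\tau/2$. We choose $Y$ according to the type of access.

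* **Scenarios.** Let $Y$ contain all observations reachable in the scenario with actions from $\Phi_\alpha(G)$. Take $B=g^H$ and $\theta=\varepsilon/2$. Every candidate meets only observations in $Y$.
* **Episodes.** Let $Y$ contain the observations of one episode with actions $\Phi_\alpha(y_t)$, where the $y_t$ are independent and uniform in $G$. Take $B=H$ and $\theta=\varepsilon g^{-H}/2$. In each scenario, this episode coincides with a given candidate's trajectory with probability at least $g^{-H}$.

In both cases, $\Pr(\|\pi'-\pi\|_Y>\tau/2)\le\theta$ implies that the candidate of $\pi'$ is good.

Fix $\eta>0$ and take $m=\lceil C_1\theta^{-1}H^{1+\eta}\rceil$. In both cases $\log(2mBk)=O(H+\log C_1)$, so $\log\mathcal N=O((H+\log C_1)^{1+\eta})$. For a sufficiently large constant $C_1$, the failure probability in Lemma 11 is at most $1/6$.

The learner takes a maximal $\tau/4$-separated subfamily of $\Pi$ on $\bigcup_iY_i$. It has $\exp(O(H^{1+\eta}))$ members, and one of them is within $\tau/4$ of $\pi$ on the sample. That member's candidate is good with probability at least $5/6$. The selection step gives $n_\alpha=O(H^{1+\eta})$ and $\log N_\alpha=O(H^{1+\eta})$, for every $\eta>0$. $\square$

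## C Lower Bounds

### C.1 Tests

An *$\alpha$-test* for $\pi_1,\dots,\pi_m\in\Pi$ is a deterministic system that stops within $H$ steps with a label in $[m]\cup\{\bot\}$. Every action sequence that stays in the tube of $\pi_i$ must produce the label $i$.

**Lemma 12.** *If there is an $\alpha$-test for $m\ge8$ policies and $\varepsilon\le1/16$, then*
$$n_\alpha(H,\varepsilon)\ge\frac{\log m}{192\varepsilon^2},\qquad N_\alpha(H,\varepsilon)\ge\frac m{128\varepsilon^2}.$$

*Proof.* Put $\Delta=4\varepsilon$. A scenario consists of the test and an independent bit for each label. It pays the bit of the label reached. In $D_0$ all bits are fair. In $D_i$, bit $i$ has mean $1/2+\Delta$ and the others are fair.

Then $J^\alpha_{D_i}(\pi_i)=1/2+\Delta$. A controller's distribution over labels is the same in all these environments. To succeed in $D_i$, it must reach label $i$ with probability at least $3/4$. A successful learner therefore identifies $i$ with probability at least $2/3$.

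For scenarios, $\mathrm{KL}(D_i\|D_0)\le4\Delta^2$. Fano's inequality gives $\frac23\log m\le4\Delta^2n+\log2$. Since $\log2\le\frac13\log m$, the first bound follows.

For episodes, let $T_i$ count those that end with label $i$. The divergence from the transcript law under $D_0$ to that under $D_i$ is
$$-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0T_i\le4\Delta^2\,\mathbb E_0T_i.$$
Apply Pinsker's inequality, average over $i$, and use $\sum_iT_i\le N$. This gives $2/3\le1/m+\sqrt{2\Delta^2N/m}$. The square root must exceed $1/2$, which proves the second bound. $\square$

At $\alpha=0$, one step tests any number of distinct constant policies. Hence $n_0=N_0=\infty$ for constant policies on $[-1,1]$.

### C.2 Theorem 2(b), Theorem 2(c) and Type III

Take a $\gamma$-shattered tree of depth $d\le H$, with $\gamma>\rho$. At a node $((s,j),c)$, show $s$, and move right exactly when the action satisfies $u_j>(1-\alpha)c$.

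If $\pi(s,j)\ge c+\gamma$, then by (4) every action in its tube satisfies
$$u_j\ge(1-\alpha)(c+\gamma)-\alpha>(1-\alpha)c.$$
Left turns are symmetric. The tree is thus an $\alpha$-test for $2^d$ policies, and Lemma 12 proves Theorem 2(b). This also gives the Type III lower bounds, for all $\alpha<\gamma/(1+\gamma)$, whenever $\mathrm{sfat}_\gamma=\infty$.

For Theorem 2(c), recall that $r=1$. Choose $\gamma$ strictly between $\rho$ and $\gamma^*$, and apply (a) or (b). $\square$

For Remark 1, we show that the nodes can be given distinct observations when $\mathrm{sfat}_\gamma=\infty$. Choose $\ell$ with $2^\ell>(1+1/\gamma)^{k2^H}$. The top $\ell$ levels of a shattered tree give $2^\ell$ policies that are pairwise at least $2\gamma$ apart on the observations in those levels. On $q$ observations there are at most $(1+1/\gamma)^{kq}$ such policies. These levels therefore contain more than $2^H$ distinct observations.

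Start with a tree of depth $\ell H$. Pick a node with an unused observation in its top $\ell$ levels, and repeat in the two subtrees of that node, to depth $H$. The resulting tree is shattered and has distinct observations. Its test is a finite MDP with states in $\mathcal S$.

### C.3 Type II

**Lemma 13.** *Suppose $\Pi$ is not totally bounded. Then there are $\eta\in(0,1)$, policies $\psi_1,\psi_2,\ldots\in\Pi$, and procedures of at most two steps, called checks $1,2,\dots$, with these properties:*

1. *Any actions that stay within $\eta$ of $\psi_l$ pass check $i$ if and only if $l=i$.*
2. *All observations used by the checks are distinct, and at each of them some two policies in $\Pi$ disagree.*

*Proof.* Choose $\eta>0$ and policies $\pi_1,\pi_2,\dots$ with pairwise distances greater than $10\eta$. For $a<b$, choose $x_{ab}\in\mathcal S\times[k]$ with $|\pi_a(x_{ab})-\pi_b(x_{ab})|>10\eta$.

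Round values to a finite grid with error at most $\eta$. Color each triple $a<b<c$ by the coordinate index of $x_{ab}$ and by the rounded values of
$$\pi_a(x_{bc}),\quad\pi_a(x_{ab}),\quad\pi_b(x_{ab}),\quad\pi_c(x_{ab}).$$
By the infinite Ramsey theorem, we may pass to a subsequence on which the color is a constant $(j,A,B,C,E)$. Renumber it and put $z_a=x_{a,a+1}$. Up to an error of $\eta$,
$$\pi_l(z_a)=\begin{cases}A&l<a,\\ B&l=a,\\ C&l=a+1,\\ E&l>a+1.\end{cases}$$
In particular, $|B-C|>8\eta$.

The points $z_a$ are distinct. If $z_a=z_{a+1}$, the value of $\pi_{a+1}$ there would be within $\eta$ of both $B$ and $C$. If $z_a=z_b$ with $b\ge a+2$, then $\pi_a(z_a)$ and $\pi_{a+1}(z_a)$ would both be within $\eta$ of $A$. Both cases are impossible. All $z_a$ have coordinate index $j$, so their observations are distinct too. Since $\pi_a$ and $\pi_{a+1}$ disagree at $z_a$, property 2 holds for checks built from these points.

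Put $\psi_i=\pi_{2i}$. Check $i$ shows the observation of $z_{2i}$, and fails unless coordinate $j$ of the action is within $2\eta$ of $B$. It then shows the observation of $z_{2i-1}$, and passes exactly when coordinate $j$ is within $2\eta$ of $C$.

Actions within $\eta$ of $\psi_i$ pass. For $l\ne i$, actions within $\eta$ of $\psi_l$ are within $2\eta$ of the same number at both steps. This number is $A$ if $l<i$ and $E$ if $l>i$. Passing would put it within $4\eta$ of both $B$ and $C$, contradicting $|B-C|>8\eta$. $\square$

Let $\alpha\le\eta/2$. Run checks $1,\dots,\lfloor H/2\rfloor$ in order, and stop with the label of the first one passed, or with $\bot$ if none is passed. By (4), this is an $\alpha$-test for $\lfloor H/2\rfloor$ policies. Its observations are distinct, so it is a finite MDP with states in $\mathcal S$. Lemma 12 gives $n_\alpha=\Omega(\log H)$ and $N_\alpha=\Omega(H)$. $\square$

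### C.4 Type IV

Suppose $\mathrm{fat}_\gamma=\infty$ and $\rho<\gamma$. By the pigeonhole principle, for every $d$ there are shattered points $(s_1,j),\dots,(s_d,j)$ with a common coordinate $j$. Let $c_1,\dots,c_d$ be their thresholds.

For $b\in\{\pm1\}^d$, define a one-step environment. It shows a uniformly random $s_i$, and pays $1$ if $b_i(u_j-(1-\alpha)c_i)>0$ and $0$ otherwise. As in C.2, some policy has robust value $1$.

Choose $b$ uniformly. A sample of $n$ scenarios reveals at most $n$ of its signs, so the learner's expected value is at most $1/2+n/(2d)$. Success requires expected value at least $\frac23\cdot\frac{15}{16}=\frac58$. Hence $n\ge d/4$ for every $d$. An episode can be simulated from a scenario, so $N_\alpha\ge n_\alpha=\infty$.

Together with B.4, B.5, C.2 and C.3, this proves Theorem 1 and Remark 1. $\square$

### C.5 Proof of Corollary 9

Propositions 3(b) and 5 apply with $M=\lceil\rho^{-2}\rceil=O(\alpha^{-2})$ and $Q=2$. The assumptions give $\log(2MHQ/\varepsilon)=O(\log H)$, which proves the upper bounds.

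For the lower bounds, put $b=\lfloor1/(9\rho^2)\rfloor$ and $h=\lfloor H/b\rfloor$. Since $\rho\le1/3$, we have $b\ge1/(18\rho^2)\ge1/(32\alpha^2)$. Also, $h\ge\alpha^2H\ge\sqrt H\ge16$.

Split $bh$ orthonormal features into $b$ blocks of size $h$. Choose one feature from each block, and let $w$ be their sum divided by $\sqrt b$. This policy outputs $1/\sqrt b\ge3\rho$ on the chosen features and $0$ on the other features in the blocks. By (4), its tube actions are at least $2\alpha$ on the former and at most $\alpha$ on the latter.

Showing all $bh\le H$ features and comparing each action with $3\alpha/2$ identifies the choices. This is an $\alpha$-test for $h^b\ge H^{1/(64\alpha^2)}$ policies, and Lemma 12 applies. $\square$

## D Proof of Theorem 6

**(a)** Suppose $\pi$ and $\pi'$ belong to the same set of diameter at most $\alpha b$. By clearance,
$$\pi'(s)=(1-\alpha)\pi(s)+\alpha\Big(\pi(s)+\frac{\pi'(s)-\pi(s)}{\alpha}\Big)\in T_\alpha(\pi(s)).$$
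Hence $\hat J^\alpha(\pi)\le\hat J(\pi')$.

Fix $\zeta>0$. In each set, choose a policy $\pi_i$ whose true value is within $\zeta$ of the infimum over that set. These choices do not depend on the sample. Put $t=\sqrt{\log(\mathcal N/\delta)/(2n)}$. By Hoeffding's inequality, with probability at least $1-\delta$ we have $\hat J(\pi_i)\le J_D(\pi_i)+t$ for all $i$. On this event, every $\pi$ in the $i$-th set satisfies
$$\hat J^\alpha(\pi)\le\hat J(\pi_i)\le J_D(\pi_i)+t\le J_D(\pi)+t+\zeta.$$
Letting $\zeta\downarrow0$ proves the claim.

**(b)** Apply Lemma 13, and let $s_0$ be the first observation of check $1$. For each $i\ge2$, some policy differs from $\psi_i$ at $s_0$. Mixing a small amount of it into $\psi_i$ gives members of $\Pi$ with infinitely many values at $s_0$. We can therefore choose $\psi'_2,\psi'_3,\ldots\in\Pi$ so that $\psi'_i$ is within $\eta/2$ of $\psi_i$ everywhere and the actions $\psi'_i(s_0)$ are distinct.

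A scenario consists of independent bits $\xi_2,\xi_3,\dots$ of mean $1/100$. It first shows $s_0$. If the action equals $\psi'_i(s_0)$ for some $i$, it runs check $i$. The return is $\xi_i$ if check $i$ is run and passed, and is $1$ in every other case. This is an MDP of horizon $3$.

Without perturbations, $\psi'_i$ triggers check $i$ and passes it. Thus $J_D(\psi'_i)=1/100$.

Now let $\alpha\le\eta/4$. By (4), all actions in the tube of $\psi'_i$ are within $\eta$ of $\psi_i$. They can pass no check other than $i$, so their return is either $1$ or $\xi_i$. For any $n$, almost surely some $i$ has $\xi_i=1$ in all $n$ training scenarios. For that $i$, we have $\hat J^\alpha(\psi'_i)=1$. $\square$

## E The Probabilistic Criterion

### E.1 Proof of Theorem 7

A sampled environment is an environment whose scenarios also contain the random numbers used to draw the discrete actions. Letting the adversary see those actions can only lower the robust value. The upper bounds of Theorem 1 therefore apply.

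For the lower bounds, fix $\alpha'\in(0,1)$ below the threshold $\alpha_0$ of Theorem 1. Put $\tau=r\alpha'/(1-\alpha')$, and let $\alpha\le\tau/2$. Given any environment $D$ of horizon $H$ over the simplex, set
$$\ell=\lceil2\tau^{-2}\log(2kH/\varepsilon)\rceil.$$
Define a sampled environment $D'$ of horizon $\ell H$. It shows each observation of $D$ for $\ell$ consecutive steps and forms the frequency vector $\hat u$ of the discrete actions drawn. It then submits $\Phi_{\alpha'}(\hat u)$ to $D$.

Every controller for $D'$ induces a controller for $D$ with the same value, by simulating these draws internally. A scenario or an episode of $D'$ can likewise be simulated from one of $D$.

Consider a controller for $D'$ that stays in the $\alpha$-tube of $\pi$. In a block with observation $s$, each conditional action distribution is within $\alpha$ of $\pi(s)$. By the Azuma–Hoeffding inequality,
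$$\Pr(\|\hat u-\pi(s)\|>\tau)\le2k\,e^{-\ell\tau^2/2}\le\varepsilon/H.$$
By (1), the induced controller leaves the $\alpha'$-tube of $\pi$ with probability at most $\varepsilon$. Lemma 10 gives
$$J^\alpha_{D'}(\pi)\ge J_D^{\alpha'}(\pi)-\varepsilon.$$

A learner for sampled environments with parameters $(\alpha,\ell H,\varepsilon)$ thus gives a learner for all environments with parameters $(\alpha',H,2\varepsilon)$. Since $\ell=O(\log H)$, a sampled horizon $H'$ accommodates $H=\Omega(H'/\log H')$. The lower bounds of Appendix C now give all the claims. $\square$

### E.2 Proof of Proposition 8

Put $p=(1-\alpha)/4$, and fix distinct actions $a_1,\dots,a_m$. In environment $D_i$, action $a_i$ pays $1$. Each other $a_l$ pays an independent bit of mean $p$, and all remaining actions pay $0$. The constant policy $a_i$ has PR value $1-\alpha$. To match it within $(1-\alpha)/2$, a controller must play $a_i$ with probability at least $p$.

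Choose $i$ uniformly. Given $n$ scenarios, its posterior is uniform over the actions that paid $1$ in all of them. Their number $Z$ is distributed as $1+\mathrm{Bin}(m-1,p^n)$. The expected probability that the learner's controller plays $a_i$ is therefore at most
$$\mathbb E[1/Z]\le\frac1{mp^n}.$$
Success requires this expectation to be at least $2p/3$. For any fixed $n$, this fails when $m$ is large enough. $\square$
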